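# A sharp generalization gap for learning subtree pattern weights in Weisfeiler-Lehman based graph kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Weisfeiler-Lehman kernel can be adapted to a task by weighting its subtree patterns and fitting the weights by pairwise stochastic gradient descent. Nguyen, Nguyen and Mamitsuka bounded the generalization gap of this method by $O(\mu T/\sqrt n)$, for $n$ graphs, learning rate $\mu$ and $T$ iterations. The best general stability and Rademacher bounds require $\mu T=o(n)$. We show that, for nonnegative weights and $\mu\log T=O(1)$, the worst-case gap has order $(\mu T)^{1/4}/\sqrt n$ up to $\mu T=n^2$. The upper bound needs neither a bounded loss nor smoothness, and does not depend on the number of patterns. A matching lower bound shows that the dependence on the sample size, the training time, the radius of the feasible set and the confidence level is optimal. Weights of arbitrary sign cost only logarithmic factors. If each weight is bounded, the gap is $O(1/\sqrt n)$ for every $T$.

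## 1 Introduction

Weisfeiler-Lehman (WL) based kernels compare graphs through the rooted subtree patterns they share [2, 3, 4]. Since few patterns may be relevant to a given task, Nguyen, Nguyen and Mamitsuka [1] attached a weight to each pattern in the Wasserstein WL (WWL) distance. They learned the weights by projected stochastic gradient descent (SGD) on pairs of graphs. Their main theorem [1, Theorem 9] concerns an $L$-Lipschitz loss bounded by $M$. It states that, with probability at least $1-\delta$,

$$
\mathbf E_{\rm SGD}\big[R(W_n)-R_{D_n}(W_n)\big]\le 2k_n+(nk_n+M)\sqrt{\tfrac2n\log\tfrac2\delta},\qquad k_n=\frac{4\mu TL^2}{n}.\tag{1}
$$

Here $R$ is the risk, $R_{D_n}$ is the training error and $W_n$ is the output. Sharper stability theorems essentially replace the term $k_n\sqrt n$ by $k_n$, but they still say nothing once $\mu T$ reaches $n$.

We show that this algorithm generalizes for quadratically longer. The table gives the dependence on $\mu T\ge1$ when no radius constrains the weights. The confidence level and the other parameters are fixed, and $\mu\log(eT)\le1$. The first two rows also require a bound on the loss.

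| Analysis | Term depending on $\mu T$ | It vanishes when |
|---|---|---|
| Bound (1) | $\mu T/\sqrt n$ | $\mu T=o(\sqrt n)$ |
| Sharp stability bounds [9–12] | $\mu T/n$, at best | $\mu T=o(n)$ |
| Rademacher bound [14] on the reachable ball | $\sqrt{\mu T/n}$ | $\mu T=o(n)$ |
| Theorem 6, nonnegative weights (optimal by Theorem 8) | $(\mu T)^{1/4}/\sqrt n$ | $\mu T=o(n^2)$ |

Under the boundedness assumption of [1], we reduce the dependence on $\mu T$ to $\sqrt{\log(2+\mu T)}$. We remove it entirely for the feasible sets of [1], and also for the much larger set in which each weight is bounded separately (Corollary 7).

The gain comes from the form of the WWL distance. Fix one graph of a pair and call it the *anchor*. Only the patterns of the anchor affect the distance, and their frequencies sum to one. We bound the complexity of the loss for each anchor and then average over anchors.

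Section 2 discusses earlier bounds, and Section 3 describes the model and the algorithm. Section 4 proves the upper bounds, and Section 5 constructs data on which they are attained. Section 6 concludes. The longer proofs of lemmas are in the appendix.

## 2 Related work

### 2.1 Stability bounds

The proof of (1) combines the arguments of Bousquet and Elisseeff [5] and Hardt et al. [6]. For a $\gamma$-uniformly stable algorithm, the work of Feldman and Vondrák [7] and Bousquet et al. [8] led to the bound
$$O\big(\gamma\log n\log(1/\delta)+M\sqrt{\log(1/\delta)/n}\big).$$
Lei et al. extended it to pairwise losses [9] and added variance information [10]. For pointwise losses, Nguyen-Cung and Nguyen [11, 12] removed the factor $\log n$, and the resulting bound is optimal among stable algorithms [12, 13]. All these bounds contain the additive term $\gamma$, which is $k_n$ here.

### 2.2 Uniform convergence bounds

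Cao et al. [14] analyzed metric learning by Rademacher complexity. For weights in a Euclidean ball of radius $r$, their method gives $O((1+r)/\sqrt n)$. This is already of the right order when $r=O(1)$, as in the experiments of [1]. Our bound is $O(\sqrt{(1+r)/n})$ for $r\le n$.

Bounds that improve with a small training error are known for smooth losses [15], but their complexity term is quadratic in $r$. Local complexities give further gains under spectral conditions on the data [16]. We put no condition on the distribution.

### 2.3 Techniques taken from earlier work

Freezing one argument of a pairwise loss is a familiar device, used for example in [1, 17]. Writing a predictor as an average and paying a relative entropy is the PAC-Bayes method [18]. We apply it to a Poisson sample of the anchor's patterns. For signed weights we use offset symmetrization as in [19], and a perceptron-type cover as in [20]. The last-iterate argument in Lemma 2 is that of Shamir and Zhang [21].

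## 3 Learning subtree pattern weights

### 3.1 The weighted Wasserstein distance

Graphs are finite and nonempty, with node labels in a countable alphabet. Let $\Sigma^h$ be the set of WL labels at iteration $h$, and let $\Sigma$ be the disjoint union of $\Sigma^1,\dots,\Sigma^H$. This set may be infinite.

For $v\in\Sigma^h$, let $x_v(g)$ be $1/H$ times the fraction of nodes of $g$ with label $v$ at iteration $h$. Then $x(g)$ is a finitely supported probability vector. For weights $W=(w_v)_{v\in\Sigma}$, the distance of [1] is

$$
d_W(g,g')=b-s_W(g,g'),\qquad s_W(g,g')=\langle W,Z(g,g')\rangle,\qquad Z_v(g,g')=\min\{x_v(g),x_v(g')\}.
$$

Weights are required to be nonnegative in [1], so that the resulting kernel is valid.

Examples $z=(g,y)$, with $y=\pm1$, are drawn from a distribution $\mathcal P$. All statements about "every graph" refer to the support of $\mathcal P$. Put
$$\beta=\sup_g\|x(g)\|_2\le H^{-1/2}.$$
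Then $\|Z(g,g')\|_2\le\beta$.

### 3.2 The loss

Let $\alpha_2\le\alpha_1\le b$ and $\sigma\ge0$. The smoothed hinge $V(t)$ equals $0$ for $t\le0$, equals $t^2/(2\sigma)$ for $0<t<\sigma$, and equals $t-\sigma/2$ for $t\ge\sigma$. The choice $\sigma=0$ gives the ordinary hinge. The loss is

$$
\ell(W,z,z')=\psi_{yy'}(s_W(g,g')),\qquad \psi_+(s)=V(b-\alpha_2-s),\quad \psi_-(s)=V(s-b+\alpha_1).
$$

It is nonnegative, symmetric in $(z,z')$, and convex and $\beta$-Lipschitz in $W$. Define
$$a=\max\{1,\ b-\alpha_2,\ b-\alpha_1+\sigma\}.$$

**Lemma 1.** *For $s\ge0$ we have $\psi_+(s)\le a$ and $\psi_-(s)\le s$. On $[0,\infty)$, the functions $\varphi_+(s)=\psi_+(s)$ and $\varphi_-(s)=\psi_-(s)-s$ are 1-Lipschitz and bounded by $a$ in absolute value. Both are constant on $[a,\infty)$.*

*Proof.* We have $V(t)\le\max\{t,0\}$, and the slopes of $V$ lie in $[0,1]$. The function $\varphi_+$ vanishes for $s\ge b-\alpha_2$. The function $\varphi_-$ decreases from $0$ to $-(b-\alpha_1+\sigma/2)$, and keeps that value for $s\ge b-\alpha_1+\sigma$. ∎

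In particular, $\ell(\mathbf 1,z,z')\le a$, where $\mathbf 1$ is the all-ones vector.

### 3.3 The stochastic algorithm

Let $D_n=(z_1,\dots,z_n)$ be an i.i.d. sample. Let $\mathcal C$ be a fixed closed convex subset of $\mathbf 1+\ell_2(\Sigma)$ containing $\mathbf 1$, and put $\rho=\sup_{W\in\mathcal C}\|W-\mathbf 1\|_2\le\infty$. Starting from $W^{(0)}=\mathbf 1$, the algorithm draws independent uniform indices $i_t,j_t$ and sets

$$
W^{(t+1)}=\mathrm{proj}_{\mathcal C}\big[W^{(t)}-\mu\nabla\ell(W^{(t)},z_{i_t},z_{j_t})\big].
$$

It returns $W_n=W^{(T)}$, where $T\ge1$. A subgradient is used if $\sigma=0$. This is Algorithm 1 of [1], read as SGD on its stated objective; the pseudo-code there interchanges the two losses.

The feasible set in [1] is a product of Euclidean balls, one for each block $\mathbf w_h=(w_v)_{v\in\Sigma^h}$. We write
$$\mathcal C_\epsilon=\{W:\|\mathbf w_h-\mathbf 1\|_2\le\epsilon\text{ for all }h\},$$
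and $\mathcal C_\epsilon^+$ for its nonnegative part. We allow $\epsilon=\infty$.

## 4 Theoretical Guarantees: A Sharp Bound on Generalization Gap

### 4.1 Basic setup and notations

As in [1], the risk and the training error are
$$
R(W)=\mathbf E_{z,z'}\ell(W,z,z'),\qquad R_{D_n}(W)=\frac1{n^2}\sum_{i,j=1}^n\ell(W,z_i,z_j).
$$

The symbol $\mathbf E_{\rm SGD}$ averages over the indices, with the sample fixed. We write $\mathcal Pf$ and $\mathcal P_nf$ for the population and sample means of $f$. For an anchor $z'$, we put $\ell_{W,z'}=\ell(W,\cdot,z')$. The letter $C$ denotes universal constants, and $0<\delta<1$. Finally, set
$$A=a+\mu\beta^2\log(eT).$$

**Lemma 2.** *For every sample and every run of the algorithm,*
$$\|W_n-\mathbf 1\|_2^2\le T(2\mu a+\mu^2\beta^2)\le2A\mu T.$$
*For every sample, $\mathbf E_{\rm SGD}R_{D_n}(W_n)\le A$.*

### 4.2 Deviations at a fixed anchor

**Definition 1.** Let $\Lambda\ge a$ and $K\ge0$. A set $\mathcal W$ of weight vectors, not depending on the sample, is *$(\Lambda,K)$-anchored* if the following two conditions hold.

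1. The loss is at most $\Lambda$ on $\mathcal W$.
2. For each anchor $z'$ and each $\eta\in(0,1]$, there is a function $Y_{z'}(D_n)\ge0$ with $\mathbf EY_{z'}\le4$ such that, for all $W\in\mathcal W$,

$$
|(\mathcal P-\mathcal P_n)\ell_{W,z'}|\le\eta(\mathcal P\ell_{W,z'}+2a)+\frac{240}{\eta n}\big(K+\Lambda\log(1+Y_{z'})\big).\tag{2}
$$

The next two lemmas are the core of the paper. In both, the complexity grows only linearly with the size of the weights.

**Lemma 3 (nonnegative weights).** *Let $\Lambda\ge a$ and $r\ge0$. Let $U$ be a nonnegative vector with $\langle U,x(g)\rangle\le\Lambda$ for every $g$. Suppose that each $W\in\mathcal W$ satisfies*
$$W\ge0,\qquad\|(W-U)_+\|_2\le r,\qquad\langle W,x(g)\rangle\le\Lambda\ \text{ for every }g.$$
*Then $\mathcal W$ is $(\Lambda,K)$-anchored with $K=\Lambda\big(4+\log(1+\beta^2r^2/\Lambda^2)\big)$.*

**Lemma 4 (signed weights).** *The ball $\{W:\|W-\mathbf 1\|_2\le r\}$ is $(\Lambda,K)$-anchored with $\Lambda=a+r$ and $K=C\Lambda\log^2(2n)$.*

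Averaging over anchors turns these estimates into a uniform bound for pairs.

**Theorem 5.** *Let $\mathcal W$ be $(\Lambda,K)$-anchored and let $\eta\in(0,1]$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
$$
|R(W)-R_{D_n}(W)|\le\eta\big(R_{D_n}(W)+a\big)+C\,\frac{K+\Lambda\log(2/\delta)}{\eta n}.
$$

*Proof.* Put $R'(W)=\frac1n\sum_j\mathcal P\ell_{W,z_j}$. Since the loss is symmetric,
$$
R-R'=\int(\mathcal P-\mathcal P_n)\ell_{W,z'}\,\mathcal P(dz'),\qquad R'-R_{D_n}=\frac1n\sum_{j=1}^n(\mathcal P-\mathcal P_n)\ell_{W,z_j}.
$$

Let $D^j$ be $D_n$ with $z_j$ replaced by an independent copy. Computing $\mathcal P_n$ from $D^j$ changes the $j$th summand by at most $\Lambda/n$. The sample $D^j$ is independent of the anchor $z_j$.

Use (2) with $\eta_0=\eta/8$, and define
$$\bar Y=\int Y_{z'}(D_n)\,\mathcal P(dz')+\frac1n\sum_jY_{z_j}(D^j).$$
Then $\mathbf E\bar Y\le8$, so $1+\bar Y\le9/\delta$ with probability at least $1-\delta$. On this event, average (2) and use the concavity of the logarithm. For all $W\in\mathcal W$,
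$$
|R-R'|\le\eta_0(R+2a)+E,\qquad|R'-R_{D_n}|\le\eta_0(R'+2a)+E+\Lambda/n,
$$
where $E=240(K+\Lambda\log(9/\delta))/(\eta_0n)$.

Let $\Delta$ be the sum of the two left sides. Both $R$ and $R'$ are at most $R_{D_n}+\Delta$. Hence
$$\Delta\le\tfrac\eta4(R_{D_n}+\Delta+2a)+2E+\Lambda/n,$$
which gives $\Delta\le\eta(R_{D_n}+a)+3E+2\Lambda/n$. This conclusion does not involve the independent copies, so it holds with probability at least $1-\delta$ over $D_n$. ∎

### 4.3 Bound on generalization gap

**Theorem 6 (main theorem).** *Let $\mathcal P$, $n$, $\mu>0$ and $T\geq 1$ be arbitrary, and put $r=\min\{\rho,\sqrt{2A\mu T}\}$. With probability at least $1-\delta$,*

$$
\mathbf E_{\rm SGD}\big|R(W_n)-R_{D_n}(W_n)\big|\le C\left(\sqrt{\frac{A\Gamma}{n}}+\frac\Gamma n\right),\tag{3}
$$

*where*

*(i) $\Gamma=(a+\beta r)\log(2/\delta)$, if all vectors in $\mathcal C$ are nonnegative;*

*(ii) $\Gamma=(a+r)\big(\log^2(2n)+\log(2/\delta)\big)$, for an arbitrary $\mathcal C$.*

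*Proof.* By Lemma 2, the output always lies in the fixed set $\mathcal W=\{W\in\mathcal C:\|W-\mathbf 1\|_2\le r\}$.

In case (i), apply Lemma 3 with $U=\mathbf 1$ and $\Lambda=a+\beta r$. Its hypothesis holds because $\langle W,x(g)\rangle\le1+\beta r$, and it gives $K\le5\Lambda$. In case (ii), apply Lemma 4. In both cases $K+\Lambda\log(2/\delta)\le C\Gamma$.

Evaluate Theorem 5 at $W_n$ and average over the run. By Lemma 2, the left side of (3) is at most $2\eta A+C\Gamma/(\eta n)$. Choose $\eta=\min\{1,\sqrt{\Gamma/(An)}\}$. ∎

For example, take $\mathcal C=\mathcal C_\epsilon^+$ and $\mu\log(eT)\le H$. Then $A\le a+1$ and $\beta\rho\le\epsilon$. Up to a factor depending only on $a$, the bound (3) becomes

$$
\sqrt{\frac{(1+\Lambda_*)\log(2/\delta)}n}+\frac{(1+\Lambda_*)\log(2/\delta)}n,\qquad\Lambda_*=\min\Big\{\epsilon,\sqrt{\mu T/H}\Big\}.\tag{4}
$$

This is the fourth-root rate of the introduction.

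The proof of (1) assumes in addition that $0\le d_W\le b$ on the feasible set, and takes $M=\max\{b-\alpha_2,\alpha_1\}-\sigma/2$. In the usual range $\alpha_2\ge0$, $\sigma\le\alpha_1$, $b\ge1$, we have $a\le b\le4M$. The next result can therefore be compared directly with (1).

**Corollary 7 (bounded distances).** *Let $b\ge a$. Suppose that every $W\in\mathcal C$ is nonnegative and satisfies $d_W\ge0$ on all pairs of graphs.*

*(a) With probability at least $1-\delta$, every run of the algorithm satisfies*
$$
|R(W_n)-R_{D_n}(W_n)|\le Cb\sqrt{\frac{\log(2/\delta)+\log(1+\mu T\beta^2/b)}n}.
$$

*(b) Suppose also that $\mathcal C$ is a product of Euclidean balls as in [1], with any centers, or that $\mathcal C\subseteq[0,b]^\Sigma$. Here $\mathcal C$ need not contain $\mathbf 1$. With probability at least $1-\delta$,*
$$
\sup_{W\in\mathcal C}|R(W)-R_{D_n}(W)|\le Cb\sqrt{\frac{\log(2/\delta)}n}.
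$$

*Proof.* We have $\langle W,x(g)\rangle=b-d_W(g,g)\le b$, so the loss lies in $[0,b]$.

For (a), apply Lemma 3 with $U=\mathbf 1$, $\Lambda=b$ and $r^2=T(2\mu a+\mu^2\beta^2)$. Note that $1+\beta^2r^2/b^2\le(1+\mu T\beta^2/b)^2$.

For (b), apply Lemma 3 with $r=0$ and $\Lambda=2b$. For the box, take $U=b\mathbf 1$. For a product of balls with center $\mathbf c$, nonnegativity forces each radius to be at most every coordinate of $\mathbf c$ in its block. Thus $W\le2\mathbf c$ on $\mathcal C$, and we take $U=2\mathbf c$.

In both parts put $\Gamma=K+\Lambda\log(2/\delta)$. If $\Gamma\le bn$, use Theorem 5 with $\eta=\sqrt{\Gamma/(bn)}$. Otherwise use the trivial bound $b$. ∎

For balls, part (b) also follows from the method of [14]. The box has Euclidean radius of order $b\sqrt{|\Sigma|}$, and its bound is nevertheless independent of $|\Sigma|$.

## 5 Synthetic data attaining the bound

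The following lower bound applies to the algorithm itself, run on actual graphs.

**Theorem 8.** *Fix $\alpha_2\le\alpha_1<b$ and $0\le\sigma<b-\alpha_2$. There are constants $c_0,C_0>0$, depending only on these four numbers, with the following property. Let $\mathcal C$ be $\mathcal C_\epsilon$ or $\mathcal C_\epsilon^+$, let $\Lambda_*$ be as in (4), and suppose that*
$$\mu\le H\min\{1,b-\alpha_1\},\qquad\Lambda_*\ge C_0,\qquad n\ge100,\qquad64\le\log(1/\delta)\le n.$$
*Then there is a distribution on three examples for which, with probability greater than $\delta$,*
$$
\mathbf E_{\rm SGD}\big[R(W_n)-R_{D_n}(W_n)\big]\ge c_0\left(\sqrt{\frac{\Lambda_*\log(1/\delta)}n}+\frac{\Lambda_*\log(1/\delta)}n\right).
$$

*Proof.* Define
$$
\nu=\frac\mu H,\quad k=\Big\lfloor\frac{\Lambda_*}{3a}\Big\rfloor,\quad\kappa=\frac{b-\alpha_2-\sigma}2,\quad B=\kappa k,\quad\lambda=\frac14\log\frac1\delta.
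$$
Then $0<\kappa\le a/2$ and $16\le\lambda\le n/4$. Take $C_0$ so large that $B\ge64a$ and $\kappa\sqrt k\ge288a$. In particular $k\ge2$ and $k\ge\Lambda_*/(6a)$. Put
$$q=\max\Big\{\frac1{16k},\frac\lambda n\Big\},\qquad\Delta=\sqrt{q\lambda/n},$$
so that $\Delta\le q\le1/4$.

**The data.** Let $g_1$ be a single node with label 0. Let $g_2$ consist of $k$ isolated nodes, one with label 0 and the others with label 1. The examples $(g_1,+1)$, $(g_2,+1)$ and $(g_1,-1)$ are numbered 1, 2 and 3. Their probabilities are $p_1=p_2=(1-q)/2$ and $p_3=q$. Hats denote sample frequencies.

**An event of probability greater than $\delta$.** Let $\mathcal E$ be the event
$$
\hat q\le\min\Big\{q-\frac\Delta2,\frac1{16k}\Big\},\qquad\Big|\hat p_1-\frac{1-\hat q}2\Big|\le\frac1{\sqrt n}.
$$
Let $\mathcal P'$ be the same distribution with $q-\Delta$ in place of $q$. We first bound the probability of $\mathcal E$ under $\mathcal P'$.

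If $q=\lambda/n$, then $\Delta=q$, so $\hat q=0$ and the first condition always holds. Otherwise $q=1/(16k)$ and $\operatorname{Var}\hat q\le\Delta^2/\lambda$. The first condition then fails with probability at most $4/\lambda\le1/4$, by Chebyshev's inequality. Given $\hat q$, the variance of $\hat p_1$ is at most $1/(4n)$, so the second condition fails with probability at most $1/4$. Thus $\mathcal P'^n(\mathcal E)\ge1/2$.

Next,
$$\mathbf E_{\mathcal P}\Big(\frac{d\mathcal P'}{d\mathcal P}\Big)^2=1+\frac{\Delta^2}{q(1-q)}\le1+\frac{2\lambda}n.$$
The Cauchy–Schwarz inequality gives $\mathcal P^n(\mathcal E)\ge\frac14e^{-2\lambda}>\delta$. From now on, fix a sample in $\mathcal E$.

**The projection is inactive.** At each WL iteration there are two patterns, descending from the labels 0 and 1. Their weights $w$ and $w'$ are the same at all $H$ levels. The scores of $(g_1,g_1)$, $(g_1,g_2)$ and $(g_2,g_2)$ are, respectively,
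$$w,\qquad w/k,\qquad w/k+(1-1/k)w'.$$

A gradient step changes each weight by at most $\nu\le1$. A weight can increase only on a same-class pair with score at most $a$. The weight $w'$ never decreases, and $w$ can decrease only when $w\ge b-\alpha_1\ge\nu$. By induction,
$$0\le w\le ak+1,\qquad1\le w'\le2a+1.$$
Each block is therefore nonnegative and within $\sqrt2\,ak\le\epsilon$ of $\mathbf 1$. The projection never acts.

**The weight $w$ becomes large.** Let $w_t$ be its value at time $t$, and put $u_t=(B-w_t)_+\in[0,B]$. Define $\Xi_t$ to be $\nu/k$ if the drawn pair consists of examples 1 and 2. Let it be $-\nu$ if the two classes differ, and $0$ otherwise.

If $w_t\le B$, the pair $\{1,2\}$ has score at most $\kappa$, where $\psi_+$ has slope $-1$. Hence $w_{t+1}\ge w_t+\Xi_t$. If $w_t>B$, then $u_t=0$ and $u_{t+1}\le|\Xi_t|$. In both cases $u_{t+1}^2\le(u_t-\Xi_t)^2$.

On $\mathcal E$ we have $\hat p_1,\hat p_2\ge3/8$, and the classes differ with probability at most $1/(8k)$. Therefore
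$$\mathbf E_{\rm SGD}\Xi_t\ge\frac\nu{8k},\qquad\mathbf E_{\rm SGD}\Xi_t^2\le\frac\nu k.$$
Since $\Xi_t$ is independent of $u_t$, and $u_t\ge u_t^2/B$,
$$
\mathbf E_{\rm SGD}u_{t+1}^2\le\Big(1-\frac\nu{4kB}\Big)\mathbf E_{\rm SGD}u_t^2+\frac\nu k.
$$
Now $\nu T\ge9a^2k^2$, so $\nu T/(4kB)\ge9/2$. It follows that
$$\mathbf E_{\rm SGD}u_T^2\le e^{-9/2}B^2+4B\le B^2/4,$$
and hence $\mathbf E_{\rm SGD}w_T\ge B/2$.

**The gap.** By Lemma 1, the loss of the pair $\{1,3\}$ differs from $w_T$ by at most $a$. All other losses are at most $2a$. Put $\hat\Delta=q-\hat q\ge\Delta/2$. On $\mathcal E$,
$$
\sum_{i,j}|p_ip_j-\hat p_i\hat p_j|\le2\|p-\hat p\|_1\le4\hat\Delta+\frac4{\sqrt n},
$$
$$
2(p_1q-\hat p_1\hat q)\ge\hat\Delta(1-q-\hat q)-\frac{2\hat q}{\sqrt n}\ge\frac{\hat\Delta}2-\frac1{8k\sqrt n}.
$$
Using $0\le w_T\le2ak$, we obtain
$$R(W_n)-R_{D_n}(W_n)\ge\tfrac12\hat\Delta w_T-8a\hat\Delta-\frac{9a}{\sqrt n}.$$
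Since $B\ge64a$, the mean of the right side is at least $\kappa k\Delta/16-9a/\sqrt n$. Finally,
$$k\Delta=\max\Big\{\tfrac14\sqrt{k\lambda/n},\ k\lambda/n\Big\}\ge\sqrt{k/n}.$$
By the choice of $C_0$, the mean is at least $\kappa k\Delta/32$. This proves the theorem. ∎

Thus (4) is the exact worst-case order for $\mathcal C_\epsilon^+$, whenever $\mu\log(eT)\le H$ and Theorem 8 applies. In particular, take $\epsilon=\infty$, fix $H$ and a small $\delta$, and keep these conditions on $\mu$. The gap then tends to zero uniformly over distributions if and only if $\mu T=o(n^2)$. For signed weights and fixed $H$, Theorem 6(ii) matches the lower bound up to logarithmic factors in $n$.

## 6 Conclusion and Discussion

We determined the worst-case generalization gap of SGD for nonnegative subtree pattern weights. It grows as the fourth root of the training time, and overfitting can begin only when $\mu T$ is of order $n^2$.

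Lemma 3 uses only the symmetry of $Z$ and the inequality $0\le Z(g,g')\le x(g')$. Theorem 6(i) therefore also holds for unnormalized pattern counts, as used by the WL optimal assignment kernel [4]. In that case one takes $a\ge\sup_g\|x(g)\|_1$.

The results concern rates, and we have not optimized the constants. We do not know whether the logarithms in $A$ and in Theorem 6(ii) can be removed. For short runs on feasible sets outside Corollary 7(b), a stability bound may be smaller than Corollary 7(a) by the logarithmic factor appearing there. The gap studied here is that of the pairwise loss, as in [1]. The error of the support vector machine trained afterwards is a separate question.

## A Appendices

Throughout, $\omega_1,\dots,\omega_n$ are independent uniform signs. The example space is countable, so no measurability questions arise.

### A.1 Proof of Lemma 2

Write $\ell_t$ for the loss of the pair drawn at time $t$. By convexity and the nonexpansiveness of the projection, every $W\in\mathcal C$ satisfies
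$$
\|W^{(t+1)}-W\|_2^2\le\|W^{(t)}-W\|_2^2-2\mu\big(\ell_t(W^{(t)})-\ell_t(W)\big)+\mu^2\beta^2.\tag{5}
$$
Take $W=\mathbf 1$, and use $\ell_t\ge0$ and $\ell_t(\mathbf 1)\le a$. Summing over $t$ proves the first claim.

For the second claim, run one extra step and put
$$F_t=\mathbf E_{\rm SGD}R_{D_n}(W^{(t)}),\qquad S_k=\frac1{k+1}\sum_{t=T-k}^TF_t.$$
Sum (5) over $T-k\le t\le T$ with $W=W^{(T-k)}$, and take expectations. This gives $S_k\le F_{T-k}+\mu\beta^2/2$. Therefore, for $1\le k\le T$,
$$kS_{k-1}=(k+1)S_k-F_{T-k}\le kS_k+\mu\beta^2/2.$$
It follows that
$$F_T=S_0\le F_0+\frac{\mu\beta^2}2\Big(1+\sum_{k=1}^T\frac1k\Big)\le A.\qquad∎$$

### A.2 Proof of Lemma 3

The loss is at most $\Lambda$ by Lemma 1, because $0\le s_W(g,g')\le\langle W,x(g')\rangle\le\Lambda$.

Fix an anchor $z'=(g',y')$ and put $x=x(g')$. All sums over $v$ below run over the finite support of $x$. For $z=(g,y)$, define
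$$\xi_v(z)=Z_v(g,g')/x_v\in[0,1],\qquad\zeta_v(z)=\mathbf 1\{y\ne y'\}\,\xi_v(z).$$
By Lemma 1, $\ell_{W,z'}=f_W+\chi_W$, where
$$
f_W=\sum_vx_vw_v\zeta_v,\qquad\chi_W(z)=\varphi_{yy'}(s_W(z)),\qquad s_W(z)=\sum_vx_vw_v\xi_v(z).
$$

**Step 1: an entropy bound.** Put $\mathrm{kl}(w,u)=w\log(w/u)-w+u$, with $0\log0=0$. Define reference weights
$$u_v=U_v+\Lambda x_v/\beta^2>0.$$
Then $\sum_vx_vu_v\le2\Lambda$. Let $\vartheta=2(1+\beta^2r^2/\Lambda^2)$. Since $w_v^2\le2U_v^2+2(w_v-U_v)_+^2$,
$$\sum_v\frac{x_vw_v^2}{u_v}\le2\Lambda+\frac{2\beta^2r^2}\Lambda=\vartheta\Lambda.$$
The inequality $\log t\le t$ gives $w\log(w/u)\le w\log\vartheta+w^2/(\vartheta u)$. Hence every $W\in\mathcal W$ satisfies
$$
\sum_vx_v\,\mathrm{kl}(w_v,u_v)\le\Lambda\log\vartheta+\Lambda+2\Lambda\le K.\tag{6}
$$

**Step 2: the linear part.** Fix $\tau\in\{-1,1\}$ and put
$$X_v=\tau(\mathcal P-\mathcal P_n)\zeta_v-\eta\mathcal P\zeta_v.$$
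We have $e^t\le1+t+t^2$ for $|t|\le1$, and $\zeta_v^2\le\zeta_v$. Thus $\mathcal Pe^{-\tau\eta\zeta_v}\le\exp((\eta^2-\tau\eta)\mathcal P\zeta_v)$, and so $\mathbf Ee^{\eta nX_v}\le1$. The variable
$$Y_\tau=\frac{\sum_vx_vu_ve^{\eta nX_v}}{\sum_vx_vu_v}$$
therefore has mean at most one.

For $w\ge0$, $u>0$ and real $t$, Young's inequality reads $wt\le\mathrm{kl}(w,u)+u(e^t-1)$. Apply it to $(w_v,u_v)$ with $t=\eta nX_v-\log(1+Y_\tau)$. Multiply by $x_v$ and sum over $v$. The terms $x_vu_v(e^t-1)$ have a negative sum, by the definition of $Y_\tau$. Using (6) and $\sum_vx_vw_v\le\Lambda$, we obtain
$$
\tau(\mathcal P-\mathcal P_n)f_W\le\eta\mathcal Pf_W+\frac{K+\Lambda\log(1+Y_\tau)}{\eta n}\qquad\text{for all }W\in\mathcal W.\tag{7}
$$

**Step 3: the bounded part.** We use the contraction principle [22, Theorem 4.12]. It states that, if $\mathcal T\subset\mathbb R^n$ is bounded, the functions $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, and $\Phi:\mathbb R_+\to\mathbb R_+$ is convex and increasing, then
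$$
\mathbf E\,\Phi\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\omega_i\phi_i(t_i)\Big|\Big)\le\mathbf E\,\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\omega_it_i\Big|\Big).
$$

Put $t_W(z)=1+e^{-s_W(z)/a}$, and define $\phi_\pm(t)=\varphi_\pm(-a\log(t-1))$ on $(1,2]$. By Lemma 1, these functions are constant on $(1,1+1/e]$ and are $ea$-Lipschitz. Extend them linearly on $[0,1]$, continuously at $1$ and with $\phi_\pm(0)=0$. Extend them by constants outside $[0,2]$. They remain $ea$-Lipschitz, and $\chi_W(z)=\phi_{yy'}(t_W(z))$.

Let $G=\sup_W|(\mathcal P-\mathcal P_n)\chi_W|$. For $\theta>0$, symmetrization followed by contraction gives
$$
\mathbf E\exp\Big(\frac{\theta n}{4ea}G\Big)\le\mathbf E\exp\Big(\theta\sup_W\Big|\sum_i\omega_it_W(z_i)\Big|\Big).\tag{8}
$$

Let $Q_W$ be the law of a vector $N=(N_v)$ of independent Poisson variables with means $x_vw_v/a$. Define $Q_u$ in the same way from the reference weights. Put
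$$F_N(z)=1+\prod_v(1-\xi_v(z))^{N_v}\in[1,2],$$
with $0^0=1$. The Poisson generating function gives
$$\mathbf E_{N\sim Q_W}F_N(z)=t_W(z).$$
By (6),
$$\mathrm{KL}(Q_W\|Q_u)=\frac1a\sum_vx_v\,\mathrm{kl}(w_v,u_v)\le\frac Ka.$$
The variational inequality $\mathbf E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbf E_{Q'}e^f$ now yields
$$
\theta\sup_W\Big|\sum_i\omega_it_W(z_i)\Big|\le\frac Ka+\log\mathbf E_{N\sim Q_u}\exp\Big(\theta\Big|\sum_i\omega_iF_N(z_i)\Big|\Big).
$$
Exponentiate and average over the signs, using $\cosh t\le e^{t^2/2}$. The right side of (8) is then at most $2\exp(K/a+2n\theta^2)$.

Choose $\theta=\eta/(8e)$. The variable
$$Y_0=\exp\Big(\frac{\eta n}{32e^2a}(G-\eta a)-\frac Ka\Big)$$
has mean at most two, and
$$
G\le\eta a+\frac{32e^2}{\eta n}\big(K+\Lambda\log(1+Y_0)\big).\tag{9}
$$

Finally, add (7) and (9), and use $\mathcal Pf_W\le\mathcal P\ell_{W,z'}+a$. Since $1+32e^2<240$, this proves (2) with $Y_{z'}=Y_{-1}+Y_0+Y_1$. ∎

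### A.3 Proof of Lemma 4

The loss is at most $a+\beta r\le\Lambda$. Fix an anchor $z'=(g',y')$ and a sign $\tau$, and put
$$G=\sup_W\big[\tau(\mathcal P-\mathcal P_n)\ell_{W,z'}-\eta\mathcal P\ell_{W,z'}\big].$$

**Step 1: symmetrization.** Let $\mathcal P_n'$ be the empirical measure of an independent sample, and let $c=1-\tau\eta/2\in[1/2,3/2]$. The expression in brackets is the conditional mean, given $D_n$, of
$$c\tau(\mathcal P_n'-\mathcal P_n)\ell_{W,z'}-\tfrac\eta2(\mathcal P_n'+\mathcal P_n)\ell_{W,z'}.$$
Let $L_W\in[0,\Lambda]^{2n}$ list the losses on the two samples. For $d=(d_i,d_i')_{i\le n}$, define the linear functional
$$J(d)=\sum_{i=1}^n\Big[c\,\omega_i(d_i'-d_i)-\frac\eta2(d_i+d_i')\Big].$$
By Jensen's inequality and exchangeability, for $\theta>0$,
$$
\mathbf Ee^{\theta nG}\le\mathbf E\exp\big(\theta\sup_WJ(L_W)\big).\tag{10}
$$

Condition on both samples. If $d\in[0,B]^{2n}$, then $(d_i'-d_i)^2\le B(d_i+d_i')$. Using $\cosh t\le e^{t^2/2}$ and $c^2\le3$, we get
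$$
\mathbf E_\omega\exp\Big(\frac\eta{3B}J(d)\Big)\le1.\tag{11}
$$

**Step 2: covers.** Put $m=\lceil\log_2n\rceil$ and $\gamma_k=2^{-k}\Lambda$. Fix $1\le k\le m$ and write $j=2^k<2n$. We claim that the vectors $L_W$ have a $\gamma_k$-cover in the supremum norm with at most $(9n)^{5j}$ elements.

Split the support of $x(g')$ into a head and a tail. The head consists of the $j$ largest coordinates, or all of them if there are fewer. Split $W-\mathbf 1$ accordingly. Each part has norm at most $\Lambda$.

The head part has a Euclidean $\gamma_k/2$-net of size at most $(1+4j)^j\le(9n)^j$. Since $\|Z\|_2\le1$, this net approximates the head's contribution to every score within $\gamma_k/2$.

Each tail coordinate of $x(g')$ is at most $1/j$, and these coordinates sum to at most one. The tail parts $\tilde Z_1,\dots,\tilde Z_{2n}$ of the feature vectors thus satisfy $\|\tilde Z_i\|_2^2\le1/j$. Let $\Theta$ be the tail part of $W-\mathbf 1$, and start from $\Theta'=0$. While some $i$ has $|\langle\Theta-\Theta',\tilde Z_i\rangle|>\gamma_k/2$, add $\pm(\Lambda/2)\tilde Z_i$ to $\Theta'$, with the sign of this inner product.

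Each addition lowers $\|\Theta-\Theta'\|_2^2$ by more than
$$\frac{\Lambda\gamma_k}2-\frac{\Lambda^2}{4j}=\frac{\Lambda^2}{4j}.$$
The procedure therefore stops within $4j$ steps, and has at most $(4n+1)^{4j}$ possible outcomes. Combining head and tail approximates all scores within $\gamma_k$. The claim follows because $\psi_\pm$ are 1-Lipschitz.

**Step 3: chaining from below.** Let $\pi_kL_W$ be an element of the $k$th cover within $\gamma_k$ of $L_W$. Define
$$L_W^0=0,\qquad L_W^k=(\pi_kL_W-3\gamma_k)_+.$$
For $0\le k\le m$ we have, coordinatewise,
$$(L_W-4\gamma_k)_+\le L_W^k\le(L_W-2\gamma_k)_+.$$
Since $2\gamma_{k-1}=4\gamma_k$, it follows that
$$0\le L_W^k-L_W^{k-1}\le8\gamma_k,\qquad0\le L_W-L_W^m\le4\Lambda/n.$$
In particular, $J(L_W-L_W^m)\le6\Lambda$.

Put $M_k=\sup_WJ(L_W^k-L_W^{k-1})$. The increment takes at most $(9n)^{10\cdot2^k}$ values as $W$ varies. By (11),
$$\mathbf E_\omega\exp\Big(\frac{2^k\eta}{24\Lambda}M_k\Big)\le(9n)^{10\cdot2^k}.$$
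Hölder's inequality with exponents $2^k$ applies because $\sum_{k=1}^m2^{-k}\le1$. It gives
$$\mathbf E_\omega\exp\Big(\frac\eta{24\Lambda}\sum_{k=1}^mM_k\Big)\le(9n)^{10m}.$$

By linearity, $\sup_WJ(L_W)\le6\Lambda+\sum_kM_k$. Thus (10) yields
$$
\mathbf E\exp\Big(\frac{\eta n}{24\Lambda}G\Big)\le e^{K/\Lambda},\qquad K=\Lambda\big(1+10m\log(9n)\big)\le C\Lambda\log^2(2n).
$$
The variable $Y_\tau=\exp\big(\eta nG/(24\Lambda)-K/\Lambda\big)$ has mean at most one, and
$$G\le\frac{24}{\eta n}\big(K+\Lambda\log(1+Y_\tau)\big).$$
Taking $Y_{z'}=Y_{-1}+Y_1$ proves (2). ∎
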